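\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\tilde{x}}

\title{Real Log Canonical Threshold of Wide Restricted Boltzmann Machines and their Bayesian Generalization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The restricted Boltzmann machine is a basic generative model, and it often has more hidden units than visible ones. Its Bayesian generalization error is governed by the real log canonical threshold (RLCT), whose growth in this regime has been an open problem. Let $N$ be the number of visible units, and let the numbers of hidden units and of redundant hidden units both grow like $N^\alpha$, where $\alpha>0$ is not an integer. We prove that, for almost every true distribution, each redundant unit adds $(1+o(1))N/(2J)$ to the RLCT, where $J=2$ for $\alpha<1$ and $J=\lfloor\alpha\rfloor+3$ for $\alpha>1$. We also obtain the exact RLCT in a range of widths between linear and quadratic in $N$.
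\end{abstract}

\section{Introduction}
Restricted Boltzmann machines (RBMs) are used for density estimation, feature extraction, and the pretraining of deep networks \cite{Smolensky,HS}. With enough hidden units they approximate every distribution of binary vectors \cite{LRB}. It is therefore natural to ask how much is lost statistically by using many more hidden units than the data require. We study this question for Bayesian inference.

The RBM with $N$ visible units and $H$ hidden units is the model
\begin{equation}\label{model}
p(x|w)\propto e^{b\cdot x}\prod_{h=1}^H\cosh(\theta_h\cdot\tx),\qquad x\in\{\pm1\}^N,\quad \tx=(1,x),
\end{equation}
with parameter $w=(b,\theta_1,\dots,\theta_H)$. Here $b\in\RR^N$ is the visible bias, and $\theta_h=(\theta_{h0},\dots,\theta_{hN})$ consists of the bias and the weights of the $h$-th hidden unit. The family \eqref{model} has dimension $\min\{N+H(N+1),2^N-1\}$ \cite{CMS,MM}. When some hidden units are unnecessary, however, the model is singular, and its dimension does not describe its statistical behavior.

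Let $G_n$ be the Kullback--Leibler divergence from the true distribution to the Bayesian predictive distribution based on $n$ samples. If the model contains the true distribution, then
\begin{equation}\label{gen}
\mathbb{E}[G_n]=\frac{\lambda}{n}+o\Big(\frac1n\Big),
\end{equation}
where $\lambda$ is the real log canonical threshold (RLCT) \cite{W01,W09}. The same number replaces half the dimension in the asymptotics of the marginal likelihood, so it is also needed for model selection \cite{DP}.

Exact RLCTs are available for reduced rank regression \cite{AW,Treisman}, deep linear networks \cite{A24}, and factor analysis \cite{FA}. Upper bounds are available for tensor decomposition \cite{YW}, nonnegative matrix factorization \cite{HME}, and three-layer neural networks \cite{Kurumadani}. For RBMs, Yamazaki and Watanabe \cite{YaW} gave an upper bound. Aoyagi \cite{A10,A13} studied the machine without biases and obtained further bounds, as well as exact values in special cases. The cost $N/4$ per redundant unit, when there are fewer such units than visible ones, goes back to her work. To our knowledge, even the leading term of $\lambda$ has remained unknown when $N$ is large and $H\gg N$.

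In this paper we show that the cost of a redundant unit falls in steps as the machine becomes wider:
\[
\frac N4,\quad \frac N8,\quad \frac N{10},\quad \frac N{12},\quad \frac N{14},\ \dots
\]
The steps occur at widths of order $N,N^2,N^3,\dots$. In the second regime we also find an exact formula. The main difficulty is the lower bound. Hidden units can cancel one another in many ways, and our proof covers all true parameters without classifying them.

Section 2 states the main theorem, and Section 3 proves it. Section 4 discusses the tightness of the bounds and the cases that remain open, and Section 5 concludes.

\section{Settings and Main Result}
The true distribution $q(x)$ is an RBM with $H_0\le H$ hidden units and parameter $(b^0,\theta^0)$, where $\theta^0=(\theta^0_1,\dots,\theta^0_{H_0})$. We assume $H\geq1$ and put
\[
R=H-H_0,\qquad D_0=H_0(N+1).
\]
Thus $R$ units are redundant, and the true machine has $N+D_0$ parameters. The prior $\phi$ is a positive $C^\infty$ density on a closed box $W$.

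\begin{definition}[RLCT]
Put $K(w)=\sum_x q(x)\log(q(x)/p(x|w))$. The RLCT is the number $\lambda$ such that $-\lambda$ is the largest pole of the meromorphic continuation of $\int_W K(w)^z\phi(w)dw$. Equivalently, $\lambda=\sup\{s:\int_WK^{-s}dw<\infty\}$.
\end{definition}

Let $\psi(z)=\log\cosh z$. Fix $J\in\{2,4,5,6,\dots\}$, and let $c_J$ be the smallest nonnegative zero of the derivative $\psi^{(J-1)}$. It exists by Lemma \ref{psi}, and it is $0$ for even $J$. We assume that the interior of $W$ contains the true parameter $w^{(J)}$ obtained from $(b^0,\theta^0)$ by appending $R$ copies of $(c_J,0,\dots,0)$.

``Almost every $\theta^0$'' refers to Lebesgue measure on $\RR^{D_0}$. The bias $b^0$ is always arbitrary, and nothing is excluded when $H_0=0$.

\begin{theorem}[Main Theorem]\label{main}
Let $\nu=\max\{1,J-2\}$. There are a constant $C_J$, depending only on $J$, and an absolute constant $C$ such that the following hold.
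\begin{enumerate}[(a)]
\item For every $\theta^0$, we have $2\lambda\le N+D_0+RN/2$. If $J\ge4$ and $R\ge\sum_{j=1}^{J-3}2^j\binom Nj$, then also
\[
2\lambda\le N+D_0+\frac{R(N+1)}{J}+\sum_{j=2}^{J-2}\Big(1-\frac jJ\Big)\binom Nj .
\]
\item Let $N\ge C_J$ and $H\le N^\nu$, and put $\kappa=N/J-C_J(HN)^{1/(\nu+1)}$. Then $2\lambda\ge N+H\kappa$ for every $\theta^0$, and
\[
2\lambda\ge N+D_0+R\kappa\qquad\text{for almost every }\theta^0 .
\]
\item Let $J=4$, $H\ge CN$, and $(H_0+1)H\le N^2/C$. Then, for almost every $\theta^0$,
\[
\lambda=\frac{N+H_0(N+1)}{2}+\frac{(H-H_0)(N+1)}{8}+\frac{N(N-1)}{8}.
\]
\end{enumerate}
\end{theorem}

Comparing (a) and (b) gives the following.

\begin{corollary}\label{stair}
Let $N\to\infty$. Assume either that $J=2$ and $H/N\to0$, or that $J\ge4$, $R/N^{J-3}\to\infty$, and $H/N^{J-2}\to0$. Then, for almost every $\theta^0$,
\[
\lambda=\frac{N+D_0}{2}+(1+o(1))\frac{RN}{2J}.
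\]
If moreover $H_0/H\to0$, this holds for every $\theta^0$.
\end{corollary}

\section{Proof of the Main Theorem}
For the upper bound we separate a true part from a redundant part, as Yoshida and Watanabe \cite{YW} do for tensor decomposition. For the lower bound we make a corresponding separation after a Fourier transform. The true part is estimated by a second moment and each remaining unit by a high moment. Such moments are classical tools in the study of Tarry's problem \cite{ACK}.

\subsection{Preliminary}
Write $[N]=\{1,\dots,N\}$ and $x^S=\prod_{i\in S}x_i$. For one hidden unit $\theta\in\RR^{N+1}$ and $S\subset[N]$, define
\[
g_S(\theta)=2^{-N}\sum_x x^S\psi(\theta\cdot\tx),\qquad g^{[a]}=(g_S)_{|S|\ge a},\qquad g=g^{[2]}.
\]
For a tuple of units, the same symbols denote the sum over the tuple.

Throughout, $\eps>0$ is small. The constant in $A\lesssim B$ may depend on the dimensions and on the points and neighborhoods that have been fixed. It does not depend on $\eps$, or on the scales $\rho$ and centers $y$ introduced below. We write $A\lessapprox B$ if $A\lesssim\eps^{-\delta}B$ for every $\delta>0$. A constant $C_j$ depends only on $j$ and may change from line to line.

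\begin{lemma}\label{volume}
Let $V_U(\eps)=\vol\{\theta\in U:|g(\theta)-g(\theta^0)|\le\eps\}$ for $U\subset\RR^{H(N+1)}$.
\begin{enumerate}[(a)]
\item If $V_U(\eps)\lessapprox\eps^\Lambda$ for every cube $U$, then $2\lambda\ge N+\Lambda$.
\item If $V_U(\eps)\gtrsim\eps^\Lambda$ for every neighborhood $U$ of the hidden part of $w^{(J)}$, then $2\lambda\le N+\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
The positive distributions on $\{\pm1\}^N$ form a regular exponential family with statistics $x^S$, $S\neq\emptyset$. On compact sets, its Kullback--Leibler divergence is comparable to the squared distance between natural parameters. Hence $K(w)$ is comparable to $|b'|^2+|g(\theta)-g(\theta^0)|^2$, where $b'_i=b_i+g_{\{i\}}(\theta)-b^0_i-g_{\{i\}}(\theta^0)$. The change from $b$ to $b'$ preserves volume, and $|b'|\le\eps$ contributes the factor $\eps^N$.
\end{proof}

\begin{lemma}\label{psi}
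\begin{enumerate}[(a)]
\item For $j\ge1$, $\psi^{(j)}$ is a polynomial of degree $j$ in $\tanh z$. For $j\ge2$ it has exactly $j-2$ real zeros, all simple.
\item We have $g_S(\theta)=\theta^Sa_S(\theta)$, where $a_S$ is analytic, is even in each of $\theta_1,\dots,\theta_N$, and satisfies $a_S(c,0,\dots,0)=\psi^{(|S|)}(c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\psi^{(j)}=P_j(\tanh z)$ with $P_1(t)=t$ and $P_{j+1}=(1-t^2)P_j'$. By Rolle's theorem and induction, $P_j$ has $j$ simple zeros in $[-1,1]$ for $j\ge2$, two of which are $\pm1$.

(b) The function $g_S$ is odd in $\theta_i$ for $i\in S$ and even in $\theta_i$ for $i\in[N]\setminus S$. The value of $a_S$ follows by differentiating once in each $\theta_i$, $i\in S$.
\end{proof}

For a holomorphic germ $\Phi$, let $c_0(\Phi)$ be the supremum of the $s$ for which $|\Phi|^{-2s}$ is integrable near $0\in\CC^M$. We use two known facts. First, $c_0$ is lower semicontinuous under uniform convergence on a neighborhood of $0$ \cite{DK}. Second, if $\Phi$ has real coefficients, then $|\Phi|^{-s}$ is integrable near $0\in\RR^M$ for $0<s<c_0(\Phi)$ \cite{Saito}.

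\begin{lemma}\label{initial}
Let $\Phi$ be real analytic near $0\in\RR^M$, and give the variables positive integer weights. Suppose that $\Phi$ has a unique monomial of lowest weight, and that this monomial is a product of distinct variables. Then $|\Phi|^{-s}$ is integrable near $0$ for $0<s<1$.
\end{lemma}

\begin{proof}
Let $\omega_i$ be the weights and $m$ the lowest weight. As $t\to0$, the function $t^{-m}\Phi(t^{\omega_1}v_1,\dots,t^{\omega_M}v_M)$ converges to the lowest term, for which $c_0\geq1$. For $t\ne0$ it has the same $c_0$ as $\Phi$. The two facts above give the claim.
\end{proof}

Fix $a\in\{2,3\}$, and let $\xi$ be a centered Gaussian vector with covariance $\eps^{-2}I$. For a bounded measurable set $A$ of tuples of units, define
\[
\widehat A(\xi)=\int_A e^{i\xi\cdot g^{[a]}(\theta)}d\theta,\qquad \|A\|_k=\big(\mathbb{E}|\widehat A(\xi)|^k\big)^{1/k}.
\]
If $k$ is an even integer, then
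\begin{equation}\label{moment}
\|A\|_k^k=\int_{A^k}\exp\Big(-\frac1{2\eps^2}\Big|\sum_{h=1}^k(-1)^hg^{[a]}(\theta^{(h)})\Big|^2\Big)d\theta^{(1)}\cdots d\theta^{(k)} .
\end{equation}
For such $k$, the quantity $\|A\|_k$ is therefore monotone in $A$. By the triangle inequality, it is also subadditive under finite covers.

\begin{lemma}\label{holder}
If $\sum_h 1/k_h\le1$, then for every constant $c$, every $y$, and every choice of signs,
\[
\vol\Big\{(\theta^{(h)})_h\in\prod_hA_h:\Big|\sum_h\pm g^{[a]}(\theta^{(h)})-y\Big|\le c\eps\Big\}\le e^{c^2/2}\prod_h\|A_h\|_{k_h}.
\]
\end{lemma}

\begin{proof}
The indicator of $|v|\le c\eps$ is at most $e^{c^2/2}\,\mathbb{E}e^{i\xi\cdot v}$. Integrate this inequality and apply H\"older's inequality in $\xi$.
\end{proof}

\subsection{Preparing for the Upper Bound}
We shrink all redundant units at a common rate, so that only the terms of low order have to cancel. This is familiar from three-layer networks \cite{AW2}. Centering the biases at $c_J$ removes one more order.

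\begin{lemma}\label{upper}
Let $\theta^*=(c_J,0,\dots,0)$. In any neighborhood of $(\theta^*,\dots,\theta^*)$, the $R$-tuples with $|g(\theta)|\le\eps$ have volume $\gtrsim\eps^{RN/2}$. If $J\ge4$ and $R\ge\sum_{j=1}^{J-3}2^j\binom Nj$, they have volume $\gtrsim\eps^\Lambda$, where
\[
\Lambda=\frac{R(N+1)}J+\sum_{j=2}^{J-2}\Big(1-\frac jJ\Big)\binom Nj.
\]
\end{lemma}

\begin{proof}
It suffices to achieve $g(\theta)=O(\eps)$. By Lemma \ref{psi}(b), this holds when all $RN$ weights are at most $\eps^{1/2}$ in absolute value, which proves the first claim.

For the second, put $\rho=\eps^{1/J}$ and $\theta_h=\theta^*+\rho u_h$ with $u_h$ bounded. Since $\psi^{(J-1)}(c_J)=0$, we have $g_S(\theta)=O(\rho^J)$ for $|S|\ge J-1$. For $2\le|S|=j\le J-2$, define
\[
P_S(\rho,u)=\begin{cases}
g_S(\theta)/\big(\rho^{j}\psi^{(j)}(c_J)\big)&\text{if }\psi^{(j)}(c_J)\ne0,\\
g_S(\theta)/\big(\rho^{j+1}\psi^{(j+1)}(c_J)\big)&\text{otherwise.}
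\end{cases}
\]
By Lemma \ref{psi}, $P_S$ is well defined and analytic. Its value at $\rho=0$ is $\sum_hu_h^S$ in the first case and $\sum_hu_{h0}u_h^S$ in the second.

We construct a regular zero $u^\circ$ of these polynomials. Set $u_{h0}=1$ for every $h$. For each $T\subset[N]$ with $1\le|T|\le J-3$ and each $\sigma\in\{\pm1\}^T$, give one unit the weights $\sigma$ on $T$ and zero elsewhere. Give the remaining units zero weights. Summing over $\sigma$ shows that $P_S(0,u^\circ)=0$.

Given $S$, choose $i\in S$ and put $T=S\setminus\{i\}$. Move the $i$-th weight of each unit $(T,\sigma)$ with velocity $\sigma^T$. The derivative of $P_{S'}(0,\cdot)$ in this direction is $2^{|T|}$ if $S'=S$ and zero otherwise. Hence $(\rho,u)\mapsto(\rho,(P_S)_S)$ is a submersion at $(0,u^\circ)$.

For small $\rho$, the points $u$ near $u^\circ$ with $|P_S|\le\rho^{J-|S|}$ for all $S$ thus have volume $\gtrsim\prod_S\rho^{J-|S|}$. They satisfy $g(\theta)=O(\eps)$. Multiplying by the Jacobian $\rho^{R(N+1)}$ gives the claim.
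\end{proof}

\subsection{Preparing for the Lower Bound: the Redundant Part}
Let $j\ge2$ and $T\subset\{0,\dots,N\}$. Consider real analytic germs $f_S(\tau,v)$ at $0\in\RR\times\RR^{N+1}$, indexed by the $j$-element subsets $S$ of $[N]\setminus T$. We call this family \emph{$(j,T)$-adapted} if every monomial of $f_S-f_S(0)-v^S$ has degree greater than $j$, or contains $\tau$, or contains some $v_i$ with $i\in T$.

The next lemma degenerates a system of sums to monomials in disjoint variables. This technique is used in \cite{AA,CW}, and the quadratic weights are of the kind introduced by Strassen \cite{Strassen}.

\begin{lemma}\label{matching}
Let $(f_S)$ be $(j,T)$-adapted and let $k$ be even. Put
\[
F_S=\sum_{h=1}^k(-1)^hf_S(\tau,v_h),\qquad m=\Big\lfloor\frac{N-|T|}{j}\Big\rfloor-\big\lceil k^{1/(j-1)}\big\rceil.
\]
If $m>0$, there is a family $\mathcal S$ of $km$ sets such that $|\tau\prod_{S\in\mathcal S}F_S|^{-s}$ is integrable near $0$ for $0<s<1$.
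\end{lemma}

\begin{proof}
Let $L=\lfloor(N-|T|)/j\rfloor$ and $B=\lceil k^{1/(j-1)}\rceil$. Label $jL$ elements of $[N]\setminus T$ by the pairs $(l,i)$ with $0\le l<j$ and $1\le i\le L$. Choose distinct vectors $\alpha^1,\dots,\alpha^k\in\{0,\dots,B-1\}^{j-1}$. Let $\mathcal S$ consist of the sets
\[
S(h,i)=\{(0,i),(1,i+\alpha^h_1),\dots,(j-1,i+\alpha^h_{j-1})\},\qquad h\le k,\quad i\le m.
\]
For fixed $h$, these sets are pairwise disjoint.

Let $\Omega$ be a large integer. Give $v_{h,(0,i)}$ the weight $\Omega+|\alpha^h|^2+2i\sum_l\alpha^h_l$. For $l\ge1$, give $v_{h,(l,i)}$ the weight $\Omega-2i\alpha^h_l$. Give $\tau$ and the variables indexed by $T$ the weight $(j+1)\Omega$, and give all other variables the weight $\Omega$. The monomial $v_{h'}^{S(h,i)}$ then has weight
\[
j\Omega+|\alpha^{h'}-\alpha^h|^2-|\alpha^h|^2,
\]
which is smallest exactly when $h'=h$. The constant terms in $F_{S(h,i)}$ cancel, and its remaining monomials are heavier when $\Omega$ is large. Hence the unique lowest monomial of $\tau\prod F_S$ is $\tau\prod_{h,i}v_h^{S(h,i)}$. Its variables are distinct, so Lemma \ref{initial} applies.
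\end{proof}

Adapted families can be found at every point, including points with many large weights.

\begin{lemma}\label{adapted}
Let $j\ge2$ and $\theta^*\in\RR^{N+1}$, and suppose that $\psi^{(j)}(\theta^*\cdot\tx)\ne0$ for some $x$. Then there is a $(j,T)$-adapted family with $|T|\le j(2^j+1)$ whose members are linear combinations of the components of $g^{[j]}(\theta^*+v)$.
\end{lemma}

\begin{proof}
Given disjoint $S,T\subset[N]$, let $x(\sigma,y)$ be the point equal to $\sigma$ on $S$, to $y$ on $T$, and to $1$ elsewhere. We use the following observation. A linear functional that annihilates the polynomials in $x$ of degree less than $j$ maps $\psi(\theta\cdot\tx)$ to a combination of the components of $g^{[j]}(\theta)$.

Suppose first that $\theta^*$ has fewer than $j(2^j+1)$ nonzero weights, and let $T$ be their index set. The number $z=\theta^*\cdot\tx(\sigma,y)$ depends only on $y$. Fix $y$ with $\psi^{(j)}(z)\ne0$, and put
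\[
f_S(v)=\frac{1}{2^j\psi^{(j)}(z)}\sum_\sigma\sigma^S\,\psi\big((\theta^*+v)\cdot\tx(\sigma,y)\big).
\]
The sum over $\sigma$ annihilates polynomials of degree less than $j$. Taylor expansion gives $f_S=v^S+O(|v|^{j+1})$.

Otherwise, let $T$ index $j(2^j+1)$ nonzero weights. We claim that, for every $z_0$ and every polynomial $P$ of degree $j$, the function $P(\tanh(z_0+\theta^*_T\cdot y))$ on $\{\pm1\}^T$ is not a polynomial of degree less than $j$ in $y$.

Suppose that it is. Write $\Delta_c\Psi(z)=\Psi(z+c)-\Psi(z-c)$, and choose distinct $i_1,\dots,i_j\in T$. The function $\Delta_{\theta^*_{i_1}}\cdots\Delta_{\theta^*_{i_j}}(P\circ\tanh)$ vanishes at $z_0$ plus any signed sum of the other $j2^j$ weights. It therefore has at least $j2^j+1$ distinct zeros. It is a rational function of $e^{2z}$ whose numerator has degree at most $j2^j$, so it vanishes identically.

If $c\neq0$, $\Delta_c\Psi$ is constant, and $\Psi$ has a finite limit at $+\infty$, then $\Psi$ is periodic and hence constant. Applying this $j$ times shows that $P\circ\tanh$ is constant, a contradiction.

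By the claim and Lemma \ref{psi}(a), for each $\sigma$ there is a function $\beta_\sigma(y)$ that is orthogonal to all polynomials of degree less than $j$ and satisfies
\[
\sum_y\beta_\sigma(y)\,\psi^{(l)}\big(\theta^*\cdot\tx(\sigma,y)\big)=\begin{cases}0&(1\le l<j),\\1&(l=j).\end{cases}
\]
Put
\[
f_S(v)=2^{-j}\sum_{\sigma,y}\sigma^S\beta_\sigma(y)\,\psi\big((\theta^*+v)\cdot\tx(\sigma,y)\big).
\]
This functional again annihilates polynomials of degree less than $j$. When $v_T=0$, the number $v\cdot\tx(\sigma,y)$ does not depend on $y$, and Taylor expansion gives $f_S=f_S(0)+v^S+O(|v|^{j+1})$.
\end{proof}

A \emph{scale} is a number $\rho=2^i\eps^{1/4}$, $i\ge0$, that is bounded by a fixed constant. Define $A(\rho)\subset\RR^{N+1}$ by $|\theta|_\infty\le\rho$ if $i=0$, and by $\rho/2<|\theta|_\infty\le\rho$ if $i>0$.

\begin{lemma}\label{norms}
Let $k$ be even.
\begin{enumerate}[(a)]
\item Let $j\ge a$, and let $A\subset\RR^{N+1}$ be a compact set whose points all satisfy the hypothesis of Lemma \ref{adapted}. Then $\|A\|_k\lessapprox\eps^{N/j-k^{1/(j-1)}-C_j}$.
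\item For $a=2$ and every cube $A\subset\RR^{N+1}$, we have $\|A\|_k\lessapprox\eps^{N/J-k^{1/\nu}-C_J}$.
\item For $a=3$ and every scale $\rho$, we have $\|A(\rho)\|_k\lessapprox\rho^{N+1}(\eps/\rho^4)^{N/3-\sqrt k-C_3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\|A\|_k\le\vol A$, we may assume $m>0$ whenever Lemma \ref{matching} is used.

(a) By compactness it suffices to treat a small neighborhood of one point. Apply Lemmas \ref{adapted} and \ref{matching}. Each $F_S$ is a fixed linear form in the vector appearing in \eqref{moment}. The integrand there is consequently $\lesssim\prod_{S\in\mathcal S}(\eps/|F_S|)^s$, and the integral is $\lesssim\eps^{skm}$. This holds for every $s\in(0,1)$.

(b) If $J=2$, use (a) and $\psi''>0$. If $J\ge4$, then $\psi^{(J-1)}$ and $\psi^{(J)}$ have no common zero. The cube is thus covered by finitely many sets to which (a) applies with $j=J-1$ or $j=J$.

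(c) The only zero of $\psi'''$ is $0$. Hence (a), with $j=3$, handles all scales bounded away from zero. For small scales, define for each $4$-element set $E\subset\{0,\dots,N\}$
\[
M_E(\tau,u)=\frac{g_{E\setminus\{0\}}(\tau u)}{\tau^4\psi^{(4)}(0)}.
\]
By Lemma \ref{psi}, $M_E$ is analytic and $M_E(0,u)=u^E$.

Fix $u^*\ne0$ and write $u=u^*+v$. We form a $(3,T)$-adapted family from the $M_E$, with $|T|\le4$. If $u^*$ has at most three nonzero coordinates, let $T$ be its support, choose $i\in T$, and take $f_S=M_{S\cup\{i\}}/u^*_i$. Otherwise, let $T$ consist of four elements of the support. On $\tau=0$, $v_T=0$, every monomial $u^{S'}$ with $S'\subset S$ is a multiple of some $M_E$, obtained by completing $S'$ with elements of $T$. Expanding $v^S=\prod_{i\in S}(u_i-u^*_i)$ then gives the required combination $f_S$.

Let $U$ be a small ball around $u^*$, and let $U'$ be the concentric ball of half the radius. For some $\gamma>0$, we have $\rho U'\subset\tau U$ whenever $\rho\le\tau\le(1+\gamma)\rho$. By monotonicity and Lemma \ref{matching}, for small $\rho$,
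\begin{align*}
\|\rho U'\|_k^k&\le\frac1{\gamma\rho}\int_\rho^{(1+\gamma)\rho}\|\tau U\|_k^k\,d\tau\\
&\lesssim\rho^{k(N+1)+s-1}\Big(\frac\eps{\rho^4}\Big)^{skm}\int_\rho^{(1+\gamma)\rho}\!\!\int_{U^k}\Big|\tau\prod_{S\in\mathcal S}F_S\Big|^{-s}du\,d\tau .
\end{align*}
The last integral is bounded independently of $\rho$. Now cover $\{1/2\le|u|_\infty\le1\}$ by finitely many such $U'$. Since $\rho\ge\eps^{1/4}$ and $s$ is arbitrarily close to $1$, the claim follows. For $\rho=\eps^{1/4}$ it is just the volume bound.
\end{proof}

The exact formula also requires the cost of the pairwise interactions. We obtain it from $N$ small units.

\begin{lemma}\label{gram}
Let $N\geq2$, let $\rho$ be a scale, and put $\eta=\eps/\rho^4$. Let $\Psi=(\Psi_S)_{|S|\ge2}$ be a measurable map on a measurable set $Z$ in a Euclidean space. Let $\theta$ range over the $N$-tuples of units with $|\theta_h|_\infty\le\rho$. For every constant $c$ there is a constant $c'$ such that
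\[
\vol\{(z,\theta):|\Psi(z)+g(\theta)|\le c\eps\}\lesssim\eps^{N^2/2}\eta^{-2N^2}\sup_y\vol\{z:|\Psi^{[3]}(z)-y|\le c'\eps\}.
\]
The constants do not depend on $Z$ or $\Psi$.
\end{lemma}

\begin{proof}
We first show that, uniformly in $(y_{ij})$ and $\delta>0$,
\begin{equation}\label{wishart}
\vol\{v_1,\dots,v_N\in[-1,1]^N:|v_i\cdot v_j-y_{ij}|\le\delta\text{ for all }i<j\}\lesssim\delta^{\binom N2}.
\end{equation}
Let $d_i$ be the distance from $v_i$ to the span of $v_1,\dots,v_{i-1}$. Integrate in the order $v_N,\dots,v_1$. The component of $v_i$ in that span is confined to volume $(2\delta)^{i-1}/(d_1\cdots d_{i-1})$. Its orthogonal component ranges over a bounded set of dimension $N-i+1$, on which the accumulated factor $d_i^{-(N-i)}$ is integrable. This proves \eqref{wishart}.

We have $\psi(z)=z^2/2+O(z^4)$. Hence the functions $g_S(\theta)$ with $|S|\ge3$, and the functions $g_{\{i,j\}}(\theta)-\sum_h\theta_{hi}\theta_{hj}$, have gradients $O(\rho^3)$. Divide the range of $\theta$ into $O(\eta^{-N(N+1)})$ cubes of side at most $\rho\eta$. On each cube these functions vary by $O(\eps)$.

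Fix a cube, and suppose that $|\Psi(z)+g(\theta)|\le c\eps$ with $\theta$ in it. Then $\Psi^{[3]}(z)$ lies within $O(\eps)$ of a point that depends only on the cube. Given $z$, the sums $\sum_h\theta_{hi}\theta_{hj}$, $1\le i<j\le N$, lie within $O(\eps)$ of prescribed values. By \eqref{wishart}, the total volume is at most a constant times the supremum in the statement, multiplied by
\[
\eta^{-N(N+1)}\rho^{N(N+1)}(\eps/\rho^2)^{\binom N2}=\eps^{N^2/2}\eta^{-N^2-3N/2}\le\eps^{N^2/2}\eta^{-2N^2}.\qedhere
\]
\end{proof}

\subsection{Preparing for the Lower Bound: the True Part}
Call a tuple $\theta_G=(\theta_h)_{h\in G}$ \emph{regular} if the differential of $g^{[5]}$ at $\theta_G$ is injective. Equivalently, the functions $\tx_i\tanh(\theta_h\cdot\tx)$, for $h\in G$ and $0\le i\le N$, are linearly independent modulo polynomials of degree at most $4$. The empty tuple is regular.

On a small cube $U$ around a regular tuple, $g^{[5]}$ is bi-Lipschitz. Hence \eqref{moment} gives $\|U\|_2^2\lesssim\eps^{|G|(N+1)}$. Since $\widehat U$ is bounded, it follows that
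\begin{equation}\label{regular}
\|U\|_\ell\lesssim\eps^{|G|(N+1)/\ell}\qquad(\ell\ge2).
\end{equation}
We shall show that every representation of a typical true distribution contains a regular tuple that is large enough for our purpose. The sets in the next two lemmas that are defined by linear dependence are semialgebraic in the coordinates $X_i=e^{2\theta_i}$, and dimension is meant in this sense.

\begin{lemma}\label{dimension}
Let $V$ be a linear space of real functions on $\{\pm1\}^N$. Let $B_V$ be the set of $\theta\in\RR^{N+1}$ such that $(\beta\cdot\tx)\tanh(\theta\cdot\tx)\in V$ for some $\beta\in\RR^{N+1}\setminus\{0\}$. If $B_V$ is nonempty, then $d=\dim B_V$ satisfies
\[
2^{d-3}\le(N+1)(\dim V+N+1)+1 .
\]
\end{lemma}

\begin{proof}
Take the complex Zariski closure of the set of admissible pairs $(X,\beta)$. It has an irreducible component on which $d$ of the $X_i$ are algebraically independent. In the function field of this component, the $X_i$ are nonzero, the $\beta_i$ are not all zero, and the monomials $Y_x=\prod_iX_i^{\tx_i}$ differ from $-1$. Put
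\[
l_x=\beta\cdot\tx,\qquad t_x=\frac{Y_x-1}{Y_x+1}.
\]
Over $\CC$, the $l_x$ span a space of dimension at most $N+1$. The $l_xt_x$ satisfy the linear equations of $V$, so they span a space of dimension at most $\dim V$.

Choose a real-valued valuation $\operatorname{val}$, trivial on $\CC$, that takes rationally independent values on those $d$ coordinates. It is obtained by extending a monomial valuation from a transcendence basis. Put $\gamma(x)=\operatorname{val}(Y_x)=\sum_i\tx_i\operatorname{val}(X_i)$.

At least $d-1$ of the chosen indices lie in $[N]$, so each value of $|\gamma|$ is taken on at most a fraction $2^{2-d}$ of the cube. The nonzero affine function $l_x$ is nonzero on at least half of the cube. Therefore $|\gamma|$ takes at least $2^{d-3}-1$ nonzero values at points where $l_x\ne0$.

At such a point, with the sign chosen as that of $\gamma(x)$,
\[
|\gamma(x)|=\operatorname{val}(t_x\pm1)=\operatorname{val}(l_xt_x\pm l_x)-\operatorname{val}(l_x).
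\]
Elements with distinct valuations are linearly independent over $\CC$. The two terms on the right thus take at most $\dim V+N+1$ and $N+1$ values, respectively.
\end{proof}

Suppose that $\theta_G$ is regular, with $|G|\le H$, and that it ceases to be regular when a unit $\theta_h$ is added. Then $\theta_h\in B_V$, where $V$ is spanned by the polynomials of degree at most $4$ and the $|G|(N+1)$ functions belonging to $G$. By Lemma \ref{dimension}, such units form a set of dimension at most
\[
d_*=3+\log_2\big((N+1)^5+(H+1)(N+1)^2+1\big)=O(\log(NH)).
\]
From now on we assume $d_*\le(N+1)/2$. This holds in parts (b) and (c) of Theorem \ref{main} when their constants are large enough.

\begin{lemma}\label{fiber}
Almost every $\theta^0$ is regular and has the following property. For every $H$-tuple $\theta^*$ with $g(\theta^*)=g(\theta^0)$, there is a regular subtuple $\theta^*_G$ such that
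\begin{equation}\label{deficit}
0\le D_0-|G|(N+1)\le d_*t,\qquad t=\#\{h\notin G:\theta^*_h\ne0\}.
\end{equation}
\end{lemma}

\begin{proof}
Since $d_*<N+1$, adding one unit at a time and using Fubini's theorem shows that almost every $\theta^0$ is regular.

Given $\theta^*$, choose a maximal regular subtuple $\theta^*_G$. If $|G|\ge H_0$, any subtuple of size $H_0$ satisfies \eqref{deficit}. Otherwise, consider all tuples for which $G$ is maximal regular and the same $t$ units outside $G$ are nonzero. They form a semialgebraic set of dimension at most $|G|(N+1)+d_*t$.

If this number is less than $D_0$, the image of that set under $g$ has zero $D_0$-dimensional Hausdorff measure. The map $\theta^0\mapsto g(\theta^0)$ is locally bi-Lipschitz at regular tuples, so only a null set of them is mapped into this image. There are finitely many choices of the index sets, and the lemma follows.
\end{proof}

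We call $\theta^0$ \emph{good} if it satisfies Lemma \ref{fiber}. The next lemma allows us to vary the true parameter as well. This supplies a second regular block in H\"older's inequality, and each of the two blocks accounts for about half of $D_0$.

\begin{lemma}\label{average}
Suppose that, for every good $\theta^0$ and every $\theta^*$ with $g(\theta^*)=g(\theta^0)$, there are neighborhoods $U_0$ of $\theta^0$ and $U$ of $\theta^*$ such that
\begin{equation}\label{joint}
\mathcal V(\eps):=\vol\{(\theta',\theta)\in U_0\times U:|g(\theta)-g(\theta')|\le\eps\}\lessapprox\eps^\Lambda .
\end{equation}
Then $2\lambda\ge N+\Lambda$ for almost every $\theta^0$.
\end{lemma}

\begin{proof}
We may assume $\Lambda>0$. Fix $s\in(0,\Lambda)$ and a closed cube $U_1\subset\RR^{H(N+1)}$. For good $\theta^0$, the function $|g(\theta)-g(\theta')|^{-s}$ is integrable near each point of $\{\theta^0\}\times U_1$. By compactness and Fubini's theorem, it is integrable over $\theta\in U_1$ for almost every $\theta'$ in a neighborhood of $\theta^0$.

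Countably many such neighborhoods cover the good set. Let $s\uparrow\Lambda$ and let $U_1$ exhaust the space, both along sequences. Markov's inequality and Lemma \ref{volume}(a) give the claim.
\end{proof}

\subsection{Proof of Main Theorem}
\begin{proof}
We treat (a), (b), and (c) in turn.

\medskip\noindent
(Step 1) \emph{The upper bound.}
Keep the first $H_0$ units within $O(\eps)$ of $\theta^0$. This set has volume $\gtrsim\eps^{D_0}$. Apply Lemma \ref{upper} to the other $R$ units. The two groups of variables are disjoint, so the volumes multiply, and Lemma \ref{volume}(b) gives (a).

\medskip\noindent
(Step 2) \emph{The lower bound.}
Take $a=2$, and let $k$ be the smallest even integer with $k\ge2(HN)^{\nu/(\nu+1)}$. Since $H\le N^\nu$, we have $k\ge2H$. Moreover,
\begin{equation}\label{errors}
k^{1/\nu}+D_0/k+d_*\le C_J(HN)^{1/(\nu+1)}.
\end{equation}
Lemma \ref{holder}, with exponent $k$ for every unit, and Lemma \ref{norms}(b) give $V_U(\eps)\lessapprox\eps^{H\kappa}$. This proves the assertion for every $\theta^0$.

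Now let $\theta^0$ be good, and let $\theta^*$, $G$, and $t$ be as in Lemma \ref{fiber}. Put $r=H-|G|$. Since $t\le r$ and $d_*\le(N+1)/2$, inequality \eqref{deficit} gives $0\le r-R\le r/2$. Thus $R\le r\le2R$.

Choose $U_0$ and $U$ to be small cubes. We apply Lemma \ref{holder} to $\mathcal V(\eps)$, using the exponent $k$ for each unit outside $G$ and the exponent $\ell=2/(1-r/k)$ for each of the blocks $\theta'$ and $\theta_G$. By \eqref{regular} and \eqref{deficit}, these two blocks together contribute a power of $\eps$ with exponent
\begin{equation}\label{blocks}
\Big(1-\frac rk\Big)\frac{D_0+|G|(N+1)}2\ge D_0-\frac{rD_0}k-\frac{d_*t}2 .
\end{equation}
By Lemma \ref{norms}(b) and \eqref{errors}, the total exponent is at least
\[
D_0+\frac{rN}J-rC_J(HN)^{1/(\nu+1)}\ge D_0+\frac{RN}J-2RC_J(HN)^{1/(\nu+1)} .
\]
After enlarging $C_J$, Lemma \ref{average} gives (b).

\medskip\noindent
(Step 3) \emph{The exact value.}
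The hypotheses imply $N\ge C^2$ and $H_0\le N/C^2$. For large $C$ we therefore have $R\ge81N$, and (a) gives the required upper bound. It remains to prove \eqref{joint} with
\[
\Lambda=D_0+\frac{R(N+1)}4+\frac{N(N-1)}4=D_0+\frac{(R-N)(N+1)}4+\frac{N^2}2 .
\]

Take $a=3$ and an even $k$ with $N^2/20000\le k\le N^2/10000$. If $C$ is large enough, then $k\geq 2H$ and
\begin{equation}\label{constants}
\frac N3-\sqrt k-C_3\ge\frac{N+1}4+\frac N{20},\qquad \frac{HD_0}k\le\frac N{320},\qquad\frac{d_*}2\le\frac N{320}.
\end{equation}

Let $\theta^0,\theta^*,G,t,r$ be as in Step 2. Choose the cube $U$ so small that every unit with $\theta^*_h\ne0$ stays away from $0$. Split the range of each unit $h\notin G$ according to the set $A(\rho_h)$ in which it lies. There are $O(\log^r(1/\eps))$ choices of scales, so it suffices to bound the volume $\mathcal V'$ belonging to one choice. Put $\eta_h=\eps/\rho_h^4\le1$. By Lemma \ref{norms}(c) and \eqref{constants},
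\begin{equation}\label{margin}
\|A(\rho_h)\|_k\lessapprox\eps^{(N+1)/4}\eta_h^{N/20}.
\end{equation}

Let $Q$ consist of $N$ units outside $G$ with the smallest scales, and let $P$ consist of the other units outside $G$. Then $|P|\ge R-N\ge80N$. Put $\rho=\max_{h\in Q}\rho_h$ and $\eta=\eps/\rho^4$. Since $\eta_h\le\eta$ for $h\in P$,
\begin{equation}\label{absorb}
\eta^{-2N^2}\prod_{h\in P}\eta_h^{N/20}\le\prod_{h\in P}\eta_h^{N/40}\le1 .
\end{equation}

\emph{Case 1: $\rho_h\le\eps^{1/6}$ for all $h\notin G$.}
For small $\eps$ this forces $t=0$, so $|G|=H_0$ by \eqref{deficit}. Since $\psi$ is even, $g^{[5]}(\theta_h)=O(\rho_h^6)=O(\eps)$ for $h\notin G$. The condition in \eqref{joint} therefore gives $g^{[5]}(\theta_G)-g^{[5]}(\theta')=O(\eps)$.

For each fixed $\theta'$, regularity confines $\theta_G$ to a set of diameter $O(\eps)$. This set has volume $O(\eps^{D_0})$, and $g(\theta_G)$ is constant on it up to $O(\eps)$. Apply Lemma \ref{gram} to the units in $Q$, and then Lemma \ref{holder} and \eqref{margin} to those in $P$. By \eqref{absorb},
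\[
\mathcal V'\lessapprox\eps^{D_0+N^2/2+|P|(N+1)/4}\,\eta^{-2N^2}\prod_{h\in P}\eta_h^{N/20}\le\eps^\Lambda .
\]

\emph{Case 2: $\rho_h>\eps^{1/6}$ for some $h\notin G$.}
Apply Lemma \ref{gram} to the units in $Q$, with $z=(\theta',\theta_G,\theta_P)$. Then apply Lemma \ref{holder} with the exponent $k$ for the units in $P$ and the exponent $2/(1-r/k)$ for the blocks $\theta'$ and $\theta_G$. By \eqref{blocks}--\eqref{absorb},
\[
\mathcal V'\lessapprox\eps^{\Lambda-HD_0/k-d_*t/2}\prod_{h\in P}\eta_h^{N/40}\le\eps^{\Lambda-N(t+1)/320}\prod_{h\in P}\eta_h^{N/40}.
\]
Some $\eta_h$ is less than $\eps^{1/3}$, and $t$ of them are $O(\eps)$. Hence
\[
\prod_{h\notin G}\eta_h\lesssim\eps^{\max\{t,1/3\}}\le\eps^{(t+1)/4}.
\]
By the choice of $Q$, we have $\prod_{h\in P}\eta_h\le\prod_{h\in Q}\eta_h$, and so $\prod_{h\in P}\eta_h\lesssim\eps^{(t+1)/8}$. This gives $\mathcal V'\lessapprox\eps^\Lambda$ again.

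Thus \eqref{joint} holds, and Lemma \ref{average} proves (c).
\end{proof}

\section{Discussion}
\subsection{Cost of a Redundant Unit and Tightness of the Bounds}
Table \ref{table} summarizes Corollary \ref{stair}. By \eqref{gen}, the middle column divided by the sample size is the average contribution of a redundant unit to the Bayesian generalization error. A count of parameters would give $(N+1)/2$ in every row. The fraction $1/3$ does not occur, because small hidden biases remove the cubic interactions at negligible cost.

\begin{table}[htbp]
\centering
\caption{Leading cost of one redundant hidden unit.}\label{table}
\begin{tabular}{|c|c|c|}\hline
Width & Contribution to $\lambda$ & Fraction of the regular value\\\hline
$H\ll N$ & $N/4$ & $1/2$\\
$N\ll R\le H\ll N^2$ & $N/8$ & $1/4$\\
$N^2\ll R\le H\ll N^3$ & $N/10$ & $1/5$\\
$N^{J-3}\ll R\le H\ll N^{J-2}$ & $N/(2J)$ & $1/J$\\\hline
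\end{tabular}
\end{table}

The parameter at which all redundant units vanish need not be the most singular one. Let $H_0=0$ and $N^2\ll H\ll N^3$. Since $\psi^{(4)}(0)\ne0$, Lemmas \ref{holder} and \ref{norms}(a), with $j=4$ and $k\in\{H,H+1\}$, show that the RLCT of a small neighborhood of that parameter is at least $(1-o(1))HN/8$. The global value is $(1+o(1))HN/10$. It is achieved to leading order at zero weights with hidden biases $c_5=\operatorname{artanh}(1/\sqrt3)$.

\subsection{Future Study}
We have not determined $\lambda$ at the transitions. If $R$ and $H$ are both comparable to $N^{J-2}$ with $J\ge4$, our bounds only place the fraction in Table \ref{table} between $1/(J+1)$ and $1/J$. If they are comparable to $N$, the bounds place it between $1/4$ and $1/2$. A gap also remains when $R$ and $H$ belong to different rows of the table.

The constant $C$ in Theorem \ref{main}(c) is large and has not been optimized, so the exact formula is proved only for large $N$. Reducing this constant, finding exact formulas in the other regimes, and computing the order of the largest pole are natural next problems.

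\section{Conclusion}
We determined the leading cost of redundant hidden units in an RBM for every non-integer polynomial growth rate shared by the total and the redundant width. We also obtained the exact RLCT in a range between linear and quadratic width. Through \eqref{gen}, these results give the Bayesian generalization error of the corresponding machines.

\end{document}
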